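# A Sharp Threshold for Multiagent Learning against Noisy Agents with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees of optimal play against an adaptive agent usually assume that the agent consults a bounded window of the past. We determine how far this assumption can be relaxed for *noisy* agents, whose action probabilities are bounded away from zero. Let $H_k$ be the largest change, in Hellinger distance, that play more than $k$ steps old can cause in the agent's mixed action, and call $\limsup_k\sqrt k\,H_k$ the agent's *index*. Consider any two-player repeated matrix game in which the learner has at least two actions and some outcome pays it more than its security value. We prove that a single learner can asymptotically best respond to all noisy agents of index at most $c$ if and only if $c<1$.

Below the threshold, one algorithm that knows only the game is optimal, guarantees its security value against all other agents, and converges to a Nash equilibrium in self-play. At the threshold, every learner can be held close to its security value by an agent from whom an informed player could earn almost the largest payoff in the game, after any history. For noisy agents with $H_k=O(k^{-\alpha})$ and $\alpha>1/2$, a learner that knows the class parameters and the horizon $T$ comes within $O((\log T)^{-\alpha})$ of the optimal return. This rate is tight in the Prisoner's Dilemma.

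**Keywords:** Multiagent Learning, Fading memory, Targeted optimality, Sample complexity

## 1. Introduction

A learner in a repeated game must account for the effect of its actions on the later behavior of the other agents. This is impossible without some restriction on that behavior, and the usual restriction is bounded memory. Chakraborty and Stone (2014) gave an algorithm, CMLeS, that nearly best responds to memory-bounded agents given a bound on their memory, converges to a Nash equilibrium in self-play, and is safe against everyone else. They argue that agents who use the entire history cannot provably be learned, since no history occurs twice. They close by asking which richer agents can still be modeled.

This article answers that question for noisy agents, in terms of the rate at which they forget. We allow an agent to use the entire history in any way, provided the influence of old play fades. The critical influence of play more than $k$ steps old turns out to be $1/\sqrt k$ in Hellinger distance, with constant exactly 1.

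On the positive side we give an algorithm, Convergence with Aspiration Learning and Safety (CALeS). In any known finite game it achieves the following almost surely:

- **Convergence:** in self-play, the mixed actions converge to a Nash equilibrium of the stage game.
- **Targeted optimality:** its return converges to that of a best response against every noisy agent of index below 1, and against every memory-bounded agent that induces a unichain decision process.
- **Safety:** against any agents, its long-run return is at least the security value.

The results go beyond earlier work in three ways.

1. Previous guarantees based on forgetting assume bounded memory or, more recently, exponential decay (Liu et al., 2026; Arora, 2026). Here the influences need not be summable, or even square summable.
2. The threshold is exact. At index 1, essentially nothing beyond safety can be guaranteed in any two-player game where the learner has two or more actions. This holds even for noisy agents against whom every mistake can be repaired.
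3. For noisy agents with decay $k^{-\alpha}$, $\alpha>1/2$, a separate learner that knows the class parameters needs $\exp(O(\varepsilon^{-1/\alpha}))$ steps to come within $\varepsilon$ of the optimal return. The Prisoner's Dilemma gives a matching lower bound.

These results concern what can be learned. CALeS is not computationally efficient, and we claim no rate for it.

Section 2 gives the definitions. Sections 3 and 4 present the algorithm. Section 5 states the impossibility and sample complexity results. Section 6 discusses related work, and Section 7 concludes. The three long proofs are in the appendices.

## 2. Background and Concepts

The learner has a finite action set $A$. We treat the other agents as one *opponent*, whose finite action set $B$ consists of their joint actions. The game is known and all actions are observed. The learner's payoff function is $u:A\times B\to[0,1]$, with largest value $u_{\max}$. Its *security value* is
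$$v=\max_{x\in\Delta A}\min_b u(x,b)=\min_{y\in\Delta B}\max_a u(a,y).$$
The *safety policy* always plays a maximizing $x$.

A history $h$ is a finite sequence of joint actions, of length $|h|$. We write $h_t$ for the history after step $t$, $r_t$ for the payoff at step $t$, and $S_T=r_1+\dots+r_T$. The *return* is $S_T/T$.

An opponent is any map $\sigma$ from histories to $\Delta B$. A history is *feasible* if each opponent action in it had positive probability. Two histories *share $k$ steps* if both have length at least $k$ and their last $k$ joint actions agree.

**DEFINITION 1.** *Noisy opponent:* $\sigma$ is noisy if there is an $\eta>0$, called its floor, such that $\sigma(h)(b)\ge\eta$ for all $h$ and $b$.

Some condition of this kind is needed, since the grim trigger strategy has memory 1 and never forgives. Against a noisy opponent the learner can *steer* to any word of $k$ joint actions. It repeats its own part of the word until the opponent supplies the rest, which takes at most $k\eta^{-k}$ steps in expectation.

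The Hellinger distance is given by $H(p,q)^2=1-\sum_b\sqrt{p(b)q(b)}$. Total variation distance is at most $\sqrt2\,H$.

**DEFINITION 2.** *Fading memory and index:* Let $H_k$ be the supremum of $H(\sigma(h),\sigma(h'))$ over feasible histories that share $k$ steps. The opponent has fading memory if $H_k\to0$. Its index is $\limsup_k\sqrt k\,H_k$.

A memory-bounded opponent has $H_k=0$ for large $k$. For an example with unbounded memory, take a noisy opponent whose mixed action is a Lipschitz function of the counts of past joint actions, weighted by $k^{-1-\alpha}$ at lag $k$. It has $H_k=O(k^{-\alpha})$.

**DEFINITION 3.** *Lower and upper value:* Let $V_n(h)$ be the largest expected total payoff over the $n$ steps after $h$. With $h$ ranging over feasible histories, set
$$g_-=\lim_n\inf_h V_n(h)/n,\qquad g_+=\lim_n\sup_h V_n(h)/n.$$

The limits exist by superadditivity and subadditivity, and $\sup_hV_n(h)\ge g_+n$ for every $n$. By the martingale strong law applied to long blocks, every learner has $\limsup S_T/T\le g_+$ almost surely.

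When $g_-=g_+$, we write $g(\sigma)$ for the common value. This is the return of a best response. Equality holds for a memory-bounded opponent that induces a unichain Markov decision process, because then $V_n(h)=gn+O(1)$ uniformly in $h$ (Puterman, 1994).

**DEFINITION 4.** *Learnable class:* A class of opponents is learnable if one learner satisfies $V_T(\emptyset)-\mathbb E S_T=o(T)$ against each of its members.

## 3. Aspiration Learning with Safety (ALeS)

We first present a subroutine that achieves targeted optimality and safety.

### 3.1. High level idea

ALeS takes no input other than the game. It runs in epochs, and epoch $j$ is divided into blocks of $j$ steps. A *$j$-program* is a deterministic rule for playing one block. It may consult the play so far in the block and the last $j$ joint actions before the block. The set $\Pi_j$ of $j$-programs is finite.

ALeS pairs each rule with an aspiration, and keeps the pair for as long as the rule roughly earns it.

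**Algorithm 1: ALeS, epoch $j$**

1. List all pairs $(\pi,a)$ in order of decreasing $a$, where $\pi$ is a $j$-program or the safety policy and $a\in\{1,1-1/j,\dots,0\}$.
2. Start with the first pair and a balance of 0.
3. Play a block with the current rule. Add $X-a$ to the balance, where $X$ is the block's average payoff.
4. If the balance is below $-j^2$, move to the next pair and reset the balance to 0.
5. Return to Step 3 until the epoch ends.

A pair with $a=0$ is never abandoned. If the list has $E_j$ entries, put $O_j=j(E_j(j^2+1)+1)$. Epoch $j$ lasts $j(O_1+\dots+O_{j+1})$ steps.

**LEMMA 3.1.** *Almost surely, ALeS achieves $\liminf S_T/T\ge v$ against any opponent, and $\liminf S_T/T\ge g_-$ against any opponent with fading memory.*

*Proof.* Let $a_j$ be the lowest aspiration used in epoch $j$. A balance never falls below $-j^2-1$, so the first $t$ steps of the epoch earn at least $a_jt-O_j$. The choice of epoch lengths then gives
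$$\liminf_T S_T/T\ge\liminf_j a_j.\tag{1}$$

Suppose a pair $(\pi,a)$ has conditional block mean at least $a+1/j$ whenever it is played. By Hoeffding's lemma, $\exp(-(8/j)\cdot\text{balance})$ is a supermartingale. The maximal inequality gives
$$\Pr(\text{the pair is abandoned})\le e^{-8j}.\tag{2}$$
So if, for all large $j$, some listed rule always has conditional block mean at least $\mu$, then almost surely $a_j\ge\mu-2/j$ for all large $j$. The safety policy gives $\mu=v$.

Now assume fading memory and fix $\mu<\mu'<g_-$. Choose $n$ with $\inf_hV_n(h)>\mu'n$. Under a common rule, the laws of the $n$ steps after two feasible histories that share $K$ steps differ by at most $\sqrt2\,nH_K$ in total variation.

For each feasible suffix of length $K$, choose a feasible history with that suffix and an optimal $n$-step rule for it. For large $K$, this rule earns at least $\mu'n$ in expectation after every feasible history with that suffix. For large $j$, applying these rules $\lfloor j/n\rfloor$ times in succession gives a $j$-program with conditional block mean at least $\mu$. ∎

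### 3.2. Targeted optimality

It remains to decide when $g_-=g_+$, that is, when no history has a lasting advantage over another.

**THEOREM 3.2.** *Every noisy opponent of index less than 1 has $g_-=g_+$.*

The proof is in Appendix A. A player with a bad history imitates a simulated player with a good one. If the two histories share $m$ steps and the index is $c$, the next $Rm$ steps can be made identical with probability about $R^{-c^2}$. For $c<1$, the gain of a factor $R$ in length outweighs this loss in probability, so the imitation succeeds for a positive fraction of the time.

Failed imitations could cost more than successful ones earn. The player prevents this by quitting an attempt as soon as it shows a small loss.

## 4. Convergence with Aspiration Learning and Safety (CALeS)

Suppose there are $N$ agents. Fix a Nash equilibrium of the stage game by a rule that depends only on the game, such as the lexicographically smallest one. Let $x^*$ be the learner's part of it and $u^*\ge v$ its payoff.

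CALeS makes two changes to epoch $j$ of ALeS.

**Algorithm 2: CALeS, epoch $j$**

1. For the first $B_j$ blocks, play $x^*$ with probability $1-1/j$ and uniformly otherwise, independently at each step. For each $\pi\in\Pi_j$, let $\hat\mu(\pi)$ be the average over these blocks of
$$\frac{X\cdot\mathbf 1\{\text{own actions in the block agree with }\pi\}}{\text{product of the probabilities of those actions}}.$$
2. Run ALeS for the rest of the epoch. If $\max_\pi\hat\mu(\pi)\le u^*+N/j$, first put the pair $(x^*,\,u^*-1/j)$ at the head of the list.

Each term in Step 1 lies in $[0,(j|A|)^j]$. Its conditional mean is the block mean that $\pi$ would have after the current history. By Azuma's inequality we can choose $B_j$ so that, with probability at least $1-e^{-j}$, every $\hat\mu(\pi)$ is within $1/j$ of the average of these conditional means.

We count the extra entry in $E_j$ and add $jB_j$ to $O_j$. All agents use the largest $B_j$ and $O_j$ that any of them needs, so their schedules coincide.

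**THEOREM 4.1.** *In any finite game, CALeS satisfies the following almost surely.*

1. *In self-play, the agents' mixed actions converge to the chosen Nash equilibrium.*
2. *Against any opponent with fading memory and $g_-=g_+$, we have $S_T/T\to g(\sigma)$. This covers all noisy opponents of index less than 1 and all unichain memory-bounded opponents.*
3. *Against any opponent, $\liminf S_T/T\ge v$.*

*Proof.* By the Borel–Cantelli lemma, the estimates are accurate in all but finitely many epochs. Inequalities (1) and (2) continue to hold.

In self-play, the other agents' joint mixed action during Step 1 is within total variation $(N-1)/j$ of equilibrium. Every program therefore has conditional mean at most $u^*+(N-1)/j$. So eventually every agent puts its equilibrium pair at the head of its list. Until someone abandons that pair, each agent's block mean equals its equilibrium payoff. By (2), the probability that anyone abandons it is at most $Ne^{-8j}$. Hence, for all large $j$, every mixed action in epoch $j$ is within $1/j$ of equilibrium.

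For the second claim, fix $\mu<g_-$. By the proof of Lemma 3.1, for large $j$ some program always has conditional mean at least $\mu$, and the ordinary pairs that get used have aspirations at least $\mu-2/j$. If $\mu\le u^*$, the extra pair meets this bound too. If $\mu>u^*$, that program eventually has $\hat\mu\ge\mu-1/j>u^*+N/j$, so the extra pair is absent. Now apply (1) and let $\mu\uparrow g_-$.

Safety follows as in Lemma 3.1, because $u^*\ge v$. ∎

The second claim includes opponents that play the equilibrium until the learner deviates. The analysis of CMLeS excludes them.

## 5. The Limits of Targeted Optimality

### 5.1. Impossibility at index 1

**THEOREM 5.1.** *Fix a two-player game with $|A|\ge2$ and $u_{\max}>v$, and let $\varepsilon>0$. There is a family of noisy opponents, with a common floor and index at most 1, such that:*

1. *against each member, after every history, some policy has $\liminf_T\mathbb ES_T/T\ge u_{\max}-\varepsilon$;*
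2. *for every learner there is a member against which $\mathbb ES_T/T\le v+\varepsilon$ for all $T$.*

The proof is in Appendix B. The opponent makes the learner keep its records for it. It asks the learner to spend a small fraction of its actions writing down statistics of the opponent's play, and to request punishment whenever they show a bias.

If the last irregularity in these records is $k$ steps old, the opponent biases its play by about $1/\sqrt k$. At index 1 this is just enough for the statistics to detect the bias reliably. The learner must then either accept punishment or falsify the records. A falsification is visible in a much shorter window, so it starts a new and stronger bias. A secret password, which can be entered at any time, breaks this cycle.

Theorems 4.1 and 5.1 together give the threshold.

**COROLLARY 5.2.** *In a two-player game with $|A|\ge2$ and $u_{\max}>v$, the class of noisy opponents of index at most $c$ is learnable if and only if $c<1$.*

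The excluded games are trivial: either the learner has no choice, or the safety policy is optimal against everyone.

### 5.2. Sample complexity

Let $\mathcal C(\eta,c,\alpha)$ be the class of noisy opponents with floor $\eta\in(0,1)$ and $H_k\le ck^{-\alpha}$ for all $k\ge1$. For $\alpha>1/2$ they have index 0, so $g(\sigma)$ is defined.

**THEOREM 5.3.** *Let $\alpha>1/2$ and $c>0$. In any finite game,*
$$\inf_{\text{learner}}\ \sup_{\sigma\in\mathcal C(\eta,c,\alpha)}\big(g(\sigma)-\mathbb ES_T/T\big)=O\big((\log T)^{-\alpha}\big),$$
*where the learner may know $\eta,c,\alpha$ and $T$. In the Prisoner's Dilemma with payoffs $1,2,3,4$ rescaled to $[0,1]$, and with $\eta\le1/8$, this quantity is $\Theta((\log T)^{-\alpha})$.*

The proof is in Appendix C. The learner estimates the opponent's responses to windows of length $K\asymp\log T$, which leaves an error of order $K^{-\alpha}$ per step. The difficulty is to show that optimal play does not amplify this error, even though $\sum_kH_k$ may diverge.

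## 6. Related Work

The three objectives come from a line of work that includes Powers and Shoham (2005), Conitzer and Sandholm (2007), and Chakraborty and Stone (2014). Like Conitzer and Sandholm, we let all copies of the algorithm compute the same equilibrium. CMLeS does not require this, and it has a sample complexity bound for bounded memory, which CALeS lacks. Farias et al. (2010) achieve the optimal average reward in environments of unknown finite order.

Beyond bounded memory, de Farias and Megiddo (2006) compete with experts whose long-run performance does not depend on the starting history. Lemma 3.1 is in the spirit of their method. Ryabko and Hutter (2008) learn any countable class of environments that allow fast recovery from mistakes. Those works assume recovery, whereas Theorem 3.2 derives it from the rate of forgetting.

Liu et al. (2026) and Arora (2026) bound forms of policy regret under exponentially fading memory. Their models allow features that ours does not, namely time-varying strategies and partial observation, respectively. Liu et al. also use the familiar observation that a player's actions can carry information forward, which underlies Appendix B.

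Without a learner, an opponent with fading memory is a chain with complete connections. Such a chain can have several stationary laws (Bramson and Kalikow, 1993), even with variations in $\ell^p$ for any given $p>2$ (Berger et al., 2018). Square summable variations give uniqueness (Johansson and Öberg, 2003).

The closest earlier result is due to Berger et al. (2023). They prove uniqueness under a condition that implies index below $1/\sqrt2$, using a coupling with geometrically growing blocks that builds on Johansson et al. (2012). Appendix A borrows that coupling, and adds a sharper overlap estimate and the quitting argument needed for control. Berger et al. also ask whether uniqueness can fail at order $1/\sqrt k$. Theorem 5.1 does not answer this, because it uses the learner's noiseless actions.

The test in Appendix B is the classical one of Chernoff (1952). The dyadic martingale decomposition in Appendix C adapts an idea of Maxwell and Woodroofe (2000) to optimal control.

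## 7. Conclusion and Future Work

Noisy agents that use the entire history can be learned, together with safety and convergence in self-play, as long as their index is below 1. In every nontrivial two-player game this fails at index 1.

Two quantitative questions remain. Our counterexample has $H_k\le(1+o(1))/\sqrt k$, and we do not know which lower-order terms permit learning. We also do not know the sample complexity for an index strictly between 0 and 1.

# Appendix

Notation introduced in an appendix is local to it.

## A. Proof of Theorem 3.2

**LEMMA A.1.** *Let $\sigma$ be noisy with index less than 1. There are integers $K,R\ge2$ with the following property. Take two histories that share $m\ge K$ steps. After each, play $Rm$ steps by the same deterministic rule, which depends only on the play within those steps. Then the two laws $P,Q$ of these steps satisfy $\sum_w\min(P(w),Q(w))\ge2/R$.*

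*Proof.* Choose $\gamma<1<\rho$ with $\rho\gamma<1$ and $H_k^2\le\gamma/k$ for large $k$.

After a common continuation of the two histories, let $p,q$ be the opponent's two mixed actions. Put $\bar p=(p+q)/2$ and $z=(p-q)/(p+q)$. Under $\bar p$ we have $\mathbb Ez=0$ and
$$\mathbb Ez^2\le2\,\mathbb E\big(1-\sqrt{1-z^2}\big)=2H(p,q)^2.$$
Since $\sigma$ is noisy, $|z|$ is uniformly small for large $K$. We may therefore assume $\log(1\pm z)\ge\pm z-\rho z^2/2$.

Draw the opponent's actions from $\bar p$ at every step. Then $\sum_t z_t$ is a martingale, and $\mathbb E\sum_t z_t^2\le2s$ with $s=\gamma(\log R+2)$. By Jensen's inequality,
$$\sum_w\min(P(w),Q(w))=\mathbb E\min_\pm\prod_t(1\pm z_t)\ge\mathbb E\,e^{-|\sum z_t|-\rho\sum z_t^2/2}\ge e^{-\sqrt{2s}-\rho s}.$$
Since $\rho\gamma<1$, this is at least $2/R$ for large $R$. ∎

The theorem is trivial if $g_+=0$. Otherwise fix $g\in[0,g_+)$, and put $\Delta=g_+-g$ and $\kappa=\Delta/(2R)$. The *excess* of a stretch of play is the sum of $r_t-g$ over it. From an arbitrary history, we construct a randomized policy that has positive expected excess at a stopping time. This policy knows $\sigma$.

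**Step 1: a reference run.** Fix a small $\varepsilon>0$. Choose $L_0$ with $\sup_hV_{L_0}(h)\le(g_++\varepsilon/2)L_0$, and a multiple $L$ of $L_0$ with $\sqrt{LL_0}\le\varepsilon L/2$. Split $L$ steps into pieces of length $L_0$. The total payoff differs from the sum of the pieces' conditional means by at most $\sqrt{LL_0}$ in $L^2$. So under any policy and after any history,
$$\mathbb E(S_L-g_+L)^+\le\varepsilon L.$$

Let $N$ be a large multiple of $L$. Since $\sup_hV_{N+K}(h)\ge g_+N$, there is a history $x$ with $|x|\ge K$ and $V_N(x)\ge g_+N-K-1$. The *reference run* follows a deterministic optimal $N$-step policy from $x$.

Divide this run into cells of $L$ steps, and let $\Gamma$ be the sum over cells of $(g_+L-\text{payoff of the cell})^+$. The two bounds above give
$$\mathbb E\Gamma\le\varepsilon N+K+1.\tag{3}$$

**Step 2: imitation.** Put $n_i=KR^{i+1}$. Choose $I\ge1$ with $\kappa n_I\ge4L$, and then $J>I$. The real player simulates the reference run in blocks. A block of level $i\in\{0,\dots,J\}$ has length $n_i$. When it starts, the real and reference histories share $KR^i$ steps. The first block has level 0.

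- Before a block of level 0, the player steers until the two histories share $K$ steps, while the reference run waits. This takes at most $c_0=K\eta^{-K}$ steps in expectation.
- In each block the player uses the reference run's decision rule for that block. If $i\ge I$, it quits the block as soon as the block's excess falls below $-\kappa n_i$.
- If it quit, it completes the block privately by simulation. It then draws the reference block from its conditional law under a maximal coupling with the completed real block.

The reference run has the correct law. By Lemma A.1, the two blocks *match* with conditional probability at least $2/R$.

Call a block *bad* if $i\ge I$ and some prefix of the reference block, of length $t$, pays less than $g_+t-\kappa n_i$. The player does not quit a matching block that is not bad. After such a block it moves to level $i+1$, provided $i<J$. In every other case it returns to level 0. It stops once the reference run has used more than $N-n_J$ steps.

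**Step 3: time spent at each level.** Let $t_iN$ be the expected reference time in blocks of level $i$, and $\beta_iN$ the part of it in bad blocks. Put $\beta=\sum_i\beta_i$. For $N\ge2n_J$ we have $1/2\le\sum_it_i\le1$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in the real starting history.

The offending prefix of a bad block consists of whole cells and at most $2L$ other steps. Those cells contribute at least $\kappa n_i-2L\ge\kappa n_i/2$ to $\Gamma$. By (3),
$$\beta\le2\varepsilon/\kappa+o(1).\tag{4}$$

For $i<J$, every matching block of level $i$ that is neither bad nor last is followed by a block of level $i+1$. Hence $t_{i+1}\ge2t_i-R\beta_i-o(1)$. Summing over $i<j$ gives $\sum_{i<j}t_i\le t_j+R\beta+o(1)$. Some $j\in[I,J]$ has $t_j\le1/(J-I+1)$, so
$$s:=\sum_{i<I}t_i\le\frac1{J-I+1}+R\beta+o(1).\tag{5}$$

**Step 4: the excess.** A real block of level $i\ge I$ always has excess at least $-\kappa n_i-1\ge-2\kappa n_i$. If it matches and is not bad, its excess is at least $(\Delta-\kappa)n_i$. In all cases its excess is at least
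$$-2\kappa n_i+\Delta n_i\big(\mathbf 1\{\text{match}\}-\mathbf 1\{\text{bad}\}\big).$$
Lower levels and steering together lose at most $(1+c_0)sN$ in expectation. Since $2\Delta/R-2\kappa=\Delta/R$, the total expected excess is at least
$$N\Big[\frac\Delta R\Big(\frac12-s\Big)-\beta-(1+c_0)s\Big].$$
The constants $\Delta,R,\kappa,c_0$ do not depend on $\varepsilon$. By (4) and (5), the expression is at least 1 if we take $\varepsilon$ small, then $J$ large, then $N$ large.

The procedure consists of at most $N$ block steps and at most $N$ steering periods, so its duration has a uniformly bounded second moment. We can therefore cut it off at a fixed time $N'$ and keep a nonnegative expected excess from every history.

Repeat the truncated procedure until $n$ steps have passed. This takes at most $n$ repetitions and overshoots by at most $N'$ steps. Thus $V_n(h)\ge gn-N'$ for all $h$ and $n$. So $g_-\ge g$ for every $g<g_+$. ∎

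## B. Proof of Theorem 5.1

We may assume $\varepsilon<(u_{\max}-v)/2$, and it suffices to prove the theorem with $5\varepsilon$ in place of $\varepsilon$.

### B.1. Modes and tilts

Name two of the learner's actions 0 and 1, where 0 occurs in an outcome that pays $u_{\max}$. Choose fully mixed $y^+,y^-\in\Delta B$ with
$$u(0,y^+)\ge u_{\max}-\varepsilon,\qquad\max_au(a,y^-)\le v+\varepsilon.$$
These are distinct. So we can write $y^-=y^+(1+d_+\varphi^+)$, where $d_+>0$ and $\varphi^+$ has mean 0 and variance 1 under $y^+$. Let $\varphi^-$ be any function with mean 0 and variance 1 under $y^-$. Choose $d_-\in(0,d_+]$ so that, for $0\le d\le d_-$, the distribution $y^-(1+d\varphi^-)$ is fully mixed and holds every action to at most $v+2\varepsilon$.

At step $t$ our opponents play $y^m(1+d\varphi^m)$, for a *mode* $m=m_t\in\{+,-\}$ and a *tilt* $d\in[0,d_m]$. They are therefore noisy with a common floor.

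Fix an integer $D\ge\max(9,8/\varepsilon)$. The mode $m_t$ is $-$ exactly when the learner's actions contain an occurrence of 1111 that ends at one of the steps $t-D,\dots,t-1$.

### B.2. A test for tilt

We use levels $j\ge j_0$, where $j_0$ is sufficiently large in terms of everything chosen so far. Put
$$R_j=2^j,\quad w_j=2^{4j},\quad M_j=2^{10j},\quad n_j=R_jM_j,\quad\gamma_j=1+(12j)^{-1/2},\quad\theta_j=\sqrt{8\gamma_j}.$$
The sum $\sum_{j\ge j_0}R_j^{1-\gamma_j}=\sum_{j\ge j_0}2^{-\sqrt{j/12}}$ tends to 0 as $j_0\to\infty$. We omit the subscript $j$ when it is clear.

A level-$j$ test examines $R$ consecutive *segments* of $M$ steps each. Let $X_i$ be the sum of $\varphi^{m_t}(b_t)$ over segment $i$, where $b_t$ is the opponent's action. The test *fires* if
$$Z:=\sum_{i=1}^R\frac{X_i}{\sqrt{iM}}\ge\frac\theta2\log R.$$

**LEMMA B.1.** *There is a constant $C$, independent of $j$ and $j_0$, such that the following hold for any learner, conditionally on any history before the first segment.*

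*(a) If all tilts are 0, then $\Pr(Z\ge\frac\theta2\log R-1)\le CR^{-\gamma}$. This remains true if a fixed set of steps, with arbitrary tilts, is omitted from $Z$.*

*(b) If every tilt in segment $i$ is at least $d_i=\theta/\sqrt{(i+3)M}$, then the test fails to fire with probability at most $CR^{-\gamma}$.*

*Proof.* Put $\lambda_i=\theta/(2\sqrt{iM})$. Note that $\theta\le4$ and $\sum_iM\lambda_i^3=O(1)$. Let $\mathbb E_d$ denote expectation over one opponent action at tilt $d$, in either mode.

We have $\mathbb E_0e^{\lambda\varphi}=1+\lambda^2/2+O(|\lambda|^3)$. In case (a), multiplying over the steps gives $\mathbb Ee^{\theta Z/2}=O(R^{\theta^2/8})$. Markov's inequality gives the bound $O(R^{-\theta^2/8})$, and $\theta^2/8=\gamma$.

For (b), write $\mathbb E_de^{-\lambda\varphi}=\mathbb E_0e^{-\lambda\varphi}+d\,\mathbb E_0[\varphi e^{-\lambda\varphi}]$. For $\lambda>0$ the last expectation is nonpositive and equals $-\lambda+O(\lambda^2)$. So for $d\ge d_i$,
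$$\mathbb E_de^{-\lambda_i\varphi}\le1+\lambda_i^2/2-\lambda_id_i+O(\lambda_i^3).$$
Since $\sum_{i\le R}(i(i+3))^{-1/2}=\log R+O(1)$, we get $\mathbb Ee^{-\theta Z/2}=O(R^{-3\theta^2/8})$. Markov's inequality again gives $O(R^{-\theta^2/8})$. ∎

### B.3. The protocol

We now define a deterministic policy for the learner, called the *protocol*. It keeps one *register* for each level.

Register $j$ divides time into segments of $M_j$ steps and stores the time modulo $M_j$. It also stores the number of occurrences of each pair $(m_t,b_t)$ in the current segment and in each of the last $2^{13}R_j$ complete segments. All counts start at zero.

The register is updated by a fixed function of its contents and $(m_t,b_t)$. It needs $O(j2^j)$ bits, so it fits in $2^{2j-1}$ bits. It *rings* if the level-$j$ test fires on some $R_j$ consecutive complete segments that it stores.

The protocol plays in *frames* of $D$ steps. Its actions in frame $f=1,2,\dots$ are
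$$0^{D-8}\;c_f\;0\;x_f\;0\;z_f\;1\;1\;1.$$
Let $\nu(f)$ be the exponent of the largest power of 2 that divides $f$.

- The clock bit is $c_f=\nu(f)\bmod2$.
- The record bit $x_f$ belongs to level $\nu(f)$, and is 0 if $\nu(f)<j_0$. For level $j$, group the frames into consecutive *pages* of $2^{3j}$ frames. Each page has $2^{2j-1}$ frames with $\nu(f)=j$. Their record bits spell out register $j$ as it was at the start of the page.
- The bit $z_f$ is 1 exactly when some register rings at the start of frame $f$.

Thus the mode is $-$ throughout frame $f+1$ if $z_f=1$, and $+$ otherwise.

A word of joint actions is *legal* if it occurs as a contiguous part of a play of the protocol against some sequence of opponent actions. Let $\ell(h)$ be the length of the longest legal suffix of $h$. Contiguous parts of legal words are legal, so $\ell$ grows by at most 1 per step.

The next lemma shows that short legal windows force the long-range bookkeeping to be correct.

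**LEMMA B.2.** *For each $j\ge j_0$, there is a way of decoding register contents from the last $w_j$ joint actions such that, in any play and at any time $t$ with $\ell(h_t)\ge2w_j$:*

*(a) the decoded register at $t$ is the correct update, by $(m_t,b_t)$, of the decoded register at $t-1$;*

*(b) if the decoded register rings at all times in $[t-2D,t]$, then $m_{t+1}=-$.*

*Proof.* We first show that in a play of the protocol, any window of $w_j$ steps determines register $j$ at its end.

The pattern 1110 occurs only at frame boundaries, so the window can be divided into frames. It contains at least $2^{3j+2}$ complete frames.

Their clock bits determine the frame numbers modulo $2^{3j}$. Indeed, suppose two numberings differ by $q$ with $\nu(q)=i<3j$. Among any $2^{i+2}$ consecutive frames there is one with $\nu(f)=i+1$. Then $\nu(f+q)=i$, so the two clock bits differ.

We can therefore locate the last complete page in the window and read the register at its start. The window contains the preceding frame, so it determines all subsequent modes. Updating the register to the end of the window defines the decoding. On illegal windows, define it arbitrarily.

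If $\ell(h_t)\ge2w_j$, the last $2w_j$ steps occur in a play of the protocol. The decoded registers at times $t-2D,\dots,t$ are the true registers of that play, and the modes $m_t,m_{t+1}$ agree with its modes. This gives (a). In that play, $m_{t+1}$ is set by the registers at the start of the previous frame, which is a time in $[t-2D,t]$. This gives (b). ∎

### B.4. The opponents

For $k\ge2$ define the decreasing function
$$\delta(k)=\sqrt{8\big(1+(\log_2k)^{-1/2}\big)/k}.$$
It satisfies $\delta(k)\ge\theta_j/\sqrt k$ for $k\le2^{12j}$. Take $j_0$ large enough that $\delta(M_{j_0})\le d_-$, and put $K=8n_{j_0}$.

For each $s\ge1$, let $\omega_s$ be a binary *password* of length $\lceil\log_2(2s^2/\varepsilon)\rceil$. A history $h$ is *cleared* if $\ell(h)\ge|h|-\sqrt{|h|}$ and, for some $s$, the learner's actions from step $s$ onward begin with $\omega_s$.

After $h$, in mode $m$, the opponent $\sigma_\omega$ uses the tilt
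$$d(h)=\begin{cases}d_m&\text{if }\ell(h)<K,\\0&\text{if }\ell(h)\ge K\text{ and }h\text{ is cleared},\\\delta(\ell(h))&\text{otherwise.}\end{cases}$$

To bound the index, let $h,h'$ share $k$ steps, with $k$ large. They give the same mode. If $\ell(h)\ge k$, then $\ell(h')\ge k$ and both tilts lie in $[0,\delta(k)]$. Otherwise $\ell(h)=\ell(h')$. The tilts can then differ only if one history is cleared, which forces $\ell(h)\ge k-\sqrt k$.

So the two tilts are either equal or both in $[0,\delta(k-\sqrt k)]$. For tilts $d,d'\to0$ in the same mode, the squared Hellinger distance is $(1+o(1))(d-d')^2/8$. Hence $H_k^2\le(1+o(1))/k$, and the index is at most 1.

### B.5. An informed player does well

After any history $h$, play $\omega_{|h|+1}$, then $D$ zeros, and then start the protocol. The zeros ensure that the actual modes agree with the protocol's. From then on $t-\ell(h_t)$ is bounded by the starting time of the protocol. So the tilt is 0 after a deterministic time $t_1$.

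Consider a late frame. A register that still stores a step up to $t_1$ must have a large level. Such steps contribute $O(t_1/\sqrt{M_j})$ to any of its tests, which is at most 1 if the frame is late enough. By Lemma B.1(a) and a union bound over tests and levels,
$$\Pr(z_f=1)\le2^{13}C\sum_{j\ge j_0}R_j^{1-\gamma_j}\le\varepsilon$$
for all large $f$. At most a fraction $\varepsilon$ of each frame's actions differ from 0. So the lower limit of the expected return is at least $u_{\max}-3\varepsilon$.

### B.6. A learner does badly

Let $\sigma_0$ be the opponent defined in the same way, except that no history is cleared. Call a time $t$ *free* if $\ell(h_t)\ge K$ and $m_{t+1}=+$. If $t$ is not free, the conditional expected payoff at step $t+1$ is at most $v+2\varepsilon$. We show that, against $\sigma_0$, any learner has at most $2\varepsilon T$ free times $t<T$ in expectation.

Put $s_0=0$, and let $s_{r+1}$ be the first $t>s_r$ with $\ell(h_t)<\sqrt{t-s_r}$, or $\infty$ if there is none. *Phase* $r$ is the interval $[s_r,s_{r+1})$, and the *age* of a time $t$ in it is $a=t-s_r$. Put $\kappa_r=\ell(h_{s_r})$, so that $\kappa_0=0$. Within phase $r$,
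$$\sqrt a\le\ell(h_t)\le\kappa_r+a,\qquad\text{and}\qquad\kappa_r^2<s_r-s_{r-1}\ \text{ if }r\ge1.\tag{6}$$
The upper bound on $\ell(h_t)$ also holds after the phase has ended. Say that a time has *level* $j\ge j_0$ if $4n_j\le a<4n_{j+1}$.

**Free times of level $j$ with $\kappa_r\le M_j$.** Condition on a history at which such a phase has reached age $M$. The decoded register determines the next segment boundary, at an age in $[M,2M)$. Consider the test on the $R$ segments that start there, whether or not the phase lasts that long.

In segment $i$ we have $\ell\le(i+3)M\le2^{12j}$. Every tilt there is therefore at least $\delta((i+3)M)\ge\theta/\sqrt{(i+3)M}$. By Lemma B.1(b), the test fires except with conditional probability $CR^{-\gamma}$.

From age $M$ until the phase ends, (6) gives $\ell\ge\sqrt M\ge2w_j$. By Lemma B.2(a), the decoded register is updated correctly. So, as long as the phase lasts, it holds all the segments of this test from age $2n_j$ to age $2^{13}n_j=4n_{j+1}$. If the test fires, Lemma B.2(b) shows that the phase has no free time of level $j$.

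At most $T/M_j$ phases reach age $M_j$ before time $T$. The expected number of free times of this kind is therefore at most
$$\sum_{j\ge j_0}\frac T{M_j}\cdot CR_j^{-\gamma_j}\cdot2^{13}n_j=2^{13}CT\sum_{j\ge j_0}R_j^{1-\gamma_j}\le\varepsilon T.$$

**All other free times.** If a free time has age $a<4n_{j_0}$, then $\kappa_r\ge K-a>4n_{j_0}>a$. If it has level $j$ and $\kappa_r>M_j$, then $a<2^{13}M_j^{1.1}<2^{13}\kappa_r^{1.1}$.

In both cases $r\ge1$, $\kappa_r\ge M_{j_0}$ and $a<2^{13}\kappa_r^{1.1}$. By (6), the number of such times in phase $r$ is at most
$$2^{14}\kappa_r^{1.1}\le2^{14}M_{j_0}^{-0.9}(s_r-s_{r-1})\le\varepsilon(s_r-s_{r-1}).$$
Summing over the phases with $s_r<T$ gives at most $\varepsilon T$.

The expected return against $\sigma_0$ is thus at most $v+4\varepsilon$ for every $T$.

Finally, draw the passwords uniformly at random, independently of the play against $\sigma_0$. That play contains a correct password with probability at most $\sum_s\varepsilon/(2s^2)\le\varepsilon$. So the same bound holds for some fixed $\omega$. The opponents $\sigma_\omega$ and $\sigma_0$ agree until a correct password has been played. Hence the expected return against $\sigma_\omega$ is at most $v+5\varepsilon$ for every $T$. ∎

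## C. Proof of Theorem 5.3

In this appendix, $\lesssim$ hides constants that depend only on the game, $\eta$, $c$ and $\alpha$. The letters $l,m,m',n$ denote powers of 2, also when they index sums. We write $\|\cdot\|$ for the $L^2$ norm, $g=g(\sigma)$, and $\tilde S_t=S_t-gt$.

We use one change of measure repeatedly. Mixed actions with floor $\eta$ satisfy $\chi^2(q\|p)\le8H(p,q)^2/\eta$. Suppose the same rule is played for $l$ steps against two such opponents, whose mixed actions are always within Hellinger distance $\xi$. Multiplying conditional second moments of the likelihood ratio and applying Cauchy–Schwarz gives, for the two laws $P,Q$,
$$|\mathbb E_PX-\mathbb E_QX|\le\big(e^{8l\xi^2/\eta}-1\big)^{1/2}\,\|X\|_P.\tag{7}$$

**LEMMA C.1.** *For each $\sigma\in\mathcal C(\eta,c,\alpha)$ and each $n$, there is a policy $\pi_n$ under which $\|\tilde S_n\|\lesssim\sqrt n$ after every history.*

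*Proof.* Let $F_m(h)$ be the optimal value, after $h$, of $\mathbb E\sum_{t\ge1}(1-1/m)^{t-1}(r_t-g)$. Let $\pi_m$ be a deterministic policy that attains the maximum in the Bellman equation. Put
$$D_m=\max\Big(1,\ \max_{m'\le m}\sup_h|F_{m'}(h)|\Big)\le m,\qquad U_l=\sum_{m\le l}D_m/\sqrt m.$$
We will show that $U_l$ is bounded.

Under a deterministic policy, define the drift
$$d_t^m=\mathbb E[r_t-g+F_m(h_t)\mid h_{t-1}]-F_m(h_{t-1}).$$
The Bellman equation gives $d_t^m\le\mathbb E[F_m(h_t)\mid h_{t-1}]/m$, with equality under $\pi_m$. Summing over $t$ shows that $\sup F_m<0$ would force $g_+<g$, and that $\inf F_m>0$ would force $g_->g$. Hence
$$\sup|F_m|\le\sup F_m-\inf F_m.\tag{8}$$

**Step 1: values control fluctuations.** Play $\pi_n$, and let $l,m\le n$. The process
$$M_t^m=\tilde S_t+F_m(h_t)-F_m(h_0)-\sum_{s\le t}d_s^m$$
is a martingale. Since $|d_t^n|\le D_n/n$, we have $|\tilde S_t-M_t^n|\le3D_n$ for $t\le n$. It follows that $\sum_{t\le l}\mathbb Ed_t^m\ge-5D_n$. Together with $d_t^m\le D_m/m$, this gives
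$$\sum_{t\le l}\mathbb E|d_t^m|\le2lD_m/m+5D_n.$$

For $m\le m'\le n$, put $Y_t=F_{m'}(h_t)-F_m(h_t)$ and $e_t=d_t^{m'}-d_t^m$. The increments of $M^{m'}-M^m$ are $Y_t-Y_{t-1}-e_t$. Both $Y_t$ and its conditional mean $Y_{t-1}+e_t$ are at most $2D_{m'}$ in absolute value. Therefore
$$\|M_l^{m'}-M_l^m\|^2=\mathbb EY_l^2-Y_0^2-\sum_{t\le l}\mathbb E\,e_t(2Y_{t-1}+e_t)\le4D_{m'}^2+4D_{m'}\sum_{t\le l}\mathbb E|e_t|.$$
For $m'=2m\le l$, this is $\lesssim lD_{2m}^2/m+D_n^2$. For $(m,m')=(l,n)$, it is $\lesssim D_n^2$. Also $\|M_l^1\|\lesssim\sqrt l$, because $M^1$ has bounded increments. The triangle inequality along $1,2,4,\dots,l,n$ now gives
$$\max_{t\le l}\|\tilde S_t\|\lesssim\sqrt l\,U_l+D_n\log(2l).\tag{9}$$

**Step 2: fluctuations control values.** Let $\Omega(l)$ be the supremum of $F_n(x)-F_n(y)$ over histories that share $l$ steps. Put $\beta=1-1/n$.

After $y$, play for $l$ steps as $\pi_n$ would after $x$, and then play optimally. For the resulting word $w$ of length $l$, put
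$$X=\sum_{t\le l}\beta^{t-1}(r_t-g)+\beta^lF_n(xw).$$
If $P$ and $Q$ are the laws of $w$ after $x$ and $y$, then $F_n(x)=\mathbb E_PX$ and $F_n(y)\ge\mathbb E_QX-\beta^l\Omega(2l)$.

The discounted sum in $X$ is a convex combination of $\tilde S_1,\dots,\tilde S_l$, so the right side of (9) also bounds $\|X\|_P$. By (7) with $\xi=cl^{-\alpha}$,
$$\Omega(l)\le Cl^{1/2-\alpha}\big(\sqrt l\,U_l+D_n\log(2l)\big)+\beta^l\Omega(2l).$$
At $l=n$ the last term is at most $\Omega(n)/2$. Iterating, for any power of two $l_0\le n$,
$$\Omega(l_0)\le2CU_n\sum_{l\le n}l^{1-\alpha}+2CD_n\sum_{l\ge l_0}l^{1/2-\alpha}\log(2l).$$
Since $\alpha>1/2$, we can fix $l_0$, independently of $n$, so that the last term is at most $D_n/2$.

The expected one-step change of $F_n$ is at most 2 under any policy, and at least $-2$ under $\pi_n$. So any history $x$ has an extension $x'$ with $|x'|\ge l_0$ and $F_n(x')\ge F_n(x)-2l_0$. Steering from any $y$ to the last $l_0$ steps of $x'$ and applying optional stopping gives
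$$F_n(y)\ge F_n(x')-\Omega(l_0)-2l_0\eta^{-l_0}.$$
By (8), $\sup|F_n|\le\Omega(l_0)+O(1)$.

The resulting bound is increasing in $n$, so it applies to every $F_m$ with $l_0\le m\le n$. For $m<l_0$ we have $|F_m|\le l_0$. Absorbing the term $D_n/2$ yields
$$D_n\lesssim U_n\sum_{l\le n}l^{1-\alpha}\lesssim n^{1/2-a}U_n,\qquad a=\tfrac12\min\big(\alpha-\tfrac12,\tfrac12\big)>0.$$

**Step 3: conclusion.** We have $U_n-U_{n/2}=D_n/\sqrt n\lesssim n^{-a}U_n$. The sum $\sum_nn^{-a}$ over powers of 2 converges, and $D_n\le n$ handles small $n$. So $U_n\lesssim1$ and $D_n\lesssim n^{1/2-a}$. Taking $l=n$ in (9) proves the lemma. ∎

**Upper bound.** Let $K=\lfloor\log T/(4\log(|A|/\eta))\rfloor$. Play uniformly for $\lceil\sqrt T\rceil$ steps. Any word of $K$ joint actions fills a given stretch of $K$ steps with conditional probability at least $T^{-1/4}$, and there are at most $T^{1/4}$ words. So, with probability $1-O(1/T)$, each word occurs and is followed by another step at least $\lceil T^{1/8}\rceil$ times.

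For each word, estimate the opponent's next action from its first $\lceil T^{1/8}\rceil$ occurrences. By Azuma's inequality and the bound on $H_K$, the following holds with probability $1-O(1/T)$. Every estimate is within $\rho=(1+\sqrt2c)K^{-\alpha}$, in each coordinate, of $\sigma(h)$ for every $h$ that ends in the word.

Choose any $\hat\sigma\in\mathcal C(\eta,c,\alpha)$ that fits the estimates in this sense. On the event just described, $\sigma$ itself qualifies, and $\hat\sigma$ is within $2\rho$ of $\sigma$ after every history of length at least $K$. Choose $n$ with $K^{2\alpha}/2<n\le K^{2\alpha}$. For the remaining steps, play the policy $\hat\pi_n$ that Lemma C.1 gives for $\hat\sigma$.

Over $n$ steps, the factor in (7) between $\sigma$ and $\hat\sigma$ is $O(1)$ in both directions. By Lemma C.1, the policy $\pi_n$ for $\sigma$ earns at least $g(\sigma)n-O(\sqrt n)$ in expectation in every $n$ steps against $\hat\sigma$. Hence $g(\hat\sigma)\ge g(\sigma)-O(n^{-1/2})$.

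In the same way, $\hat\pi_n$ earns at least $g(\hat\sigma)n-O(\sqrt n)$ in every $n$ steps against $\sigma$. The expected return therefore falls short of $g(\sigma)$ by
$$O\big(n^{-1/2}+(\sqrt T+n)/T\big)=O\big((\log T)^{-\alpha}\big).$$

**Lower bound.** The rescaled Prisoner's Dilemma pays
$$\tfrac13\big(\mathbf 1\{\text{learner defects}\}+2\cdot\mathbf 1\{\text{opponent cooperates}\}\big).$$
Let $K=\lceil2\log_2T\rceil$ and $\delta=c'K^{-\alpha}$, and let $w$ be a word of $K$ learner actions. Say that the *bonus* is on when the learner's last $K$ actions form a cyclic shift of $w$. The opponent cooperates with probability
$$\tfrac14+\tfrac12\,\mathbf 1\{\text{learner cooperated at the previous step}\}+\delta\,\mathbf 1\{\text{bonus is on}\}.$$
Here $H_k=O(\delta)$ for $1\le k<K$, and $H_k=0$ for $k\ge K$. For a small enough constant $c'>0$, this opponent belongs to $\mathcal C(\eta,c,\alpha)$.

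For any learner,
$$\mathbb ES_T=\frac T2+\frac{2\delta}3\,\mathbb E[\text{number of steps with the bonus on}]+O(1).$$
Repeating $w$ keeps the bonus on, so $g(\sigma)=1/2+2\delta/3$.

Now draw $w$ uniformly. Until the bonus first comes on, the play coincides with the play for $\delta=0$, which is independent of $w$. So the bonus comes on within $T$ steps with probability at most $TK2^{-K}\le K/T$. For large $T$, some $w$ therefore gives
$$g(\sigma)-\mathbb ES_T/T\ge\delta/2=\Omega\big((\log T)^{-\alpha}\big).\qquad∎$$
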